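\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\df}{\hat{\mathsf{df}}}
\newcommand{\Rem}{\mathrm{Rem}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Out-of-sample error of convex M-estimators]{A short proof of the out-of-sample error estimate for M-estimators with convex penalty}
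\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bellec showed that, under a Gaussian design with $p/n$ bounded, the out-of-sample error of a convex penalized $M$-estimator can be estimated from the data at the rate $n^{-1/2}$. His theorem covers strongly convex penalties, strongly convex losses, the Lasso and the Huber Lasso. We give a short proof of the whole theorem, based on two identities. The first is the equality of the mixed partial derivatives of the optimal value. It supplies the one derivative formula that is needed, for all losses and penalties at once. The second writes the normalized estimation error as a single Gaussian divergence plus a remainder of lower order. It takes the place of the $\chi^2$ type inequality on which the original proof rests.

\medskip
\noindent\emph{Keywords:} M-estimators, out-of-sample error, Stein's formula, envelope theorem, Lasso, Huber loss.
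\end{abstract}

\maketitle

\section{Introduction}

We observe $(y,X)$ from the linear model $y=X\beta+\eps$. The design $X\in\R^{n\times p}$ is Gaussian with row covariance $\Sigma$, and no moment of the noise $\eps$ is assumed to exist. Given a convex loss $\rho:\R\to\R$ with derivative $\psi$ and a convex penalty $g:\R^p\to\R$, let
\begin{equation}\label{eq:M}
\hbeta\in\argmin_{b\in\R^p}\Big\{\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top b)+g(b)\Big\},
\qquad
R=\|\Sigma^{1/2}(\hbeta-\beta)\|^2,
\end{equation}
where $x_1,\dots,x_n$ are the rows of $X$. The problem is to estimate the out-of-sample error $R$ when $p$ is comparable to $n$.

Estimates of $R$ were first found for particular procedures, such as least squares \cite{Leeb} and the Lasso \cite{BEM,MM}. Bellec \cite[Theorem 2.1]{Bellec} gave one for general $(\rho,g,\Sigma)$, with an error bound of order $n^{-1/2}$. That result is Theorem~\ref{thm:main} below. Its proof relies on a structure theorem for the derivatives of $\hbeta$, due to Bellec and Shen \cite{BS}, and on a $\chi^2$ type inequality for dependent summands \cite[Section 7]{Bellec}. Later work treats multi-task regression \cite{TRB} and, again through the $\chi^2$ type inequality, unpenalized robust regression \cite{BK}. For strongly convex penalties, the related approximate leave-one-out estimate is analyzed in \cite{ALO1,ALO2} by conditioning on the fit. We know of no proof of the full theorem other than the original one.

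\subsection*{Contributions}
We reprove the theorem with the same assumptions, rates and dependence of the constants. The proof is simpler in three respects.

\emph{The probabilistic step is one identity.} In \cite{Bellec}, a sum of $p$ dependent squares is split into four parts. One part is controlled through a formula for all pairwise covariances, and the resulting $\chi^2$ type inequality is combined with a separate Stein identity. We exhibit instead a vector field whose Gaussian divergence is the quantity to be bounded, up to a remainder of constant order; see \eqref{eq:identity}. No covariance is computed.

\emph{The derivatives come from the optimal value.} The proof in \cite{Bellec} constructs a generalized inverse Hessian and uses a chain rule for nonsmooth $\psi$. For the Lasso and the Huber Lasso it needs explicit Jacobians, which rest on the KKT conditions holding strictly. None of this is used here. The optimal value in \eqref{eq:M} has an explicit gradient, and equating its mixed derivatives gives the required formula \eqref{eq:mixed}. The function $\psi'$ never appears.

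\emph{All cases share one argument.} Each assumption of the theorem is reduced to the same deterministic inequality \eqref{eq:regular}. The only random matrix input is the usual tail bound on extreme singular values. Negative moments and the density of the smallest Wishart eigenvalue are not needed.

Several ideas are retained from \cite{Bellec}: Lipschitz estimates from the monotonicity of the KKT conditions, the normalization of $\psi(y-X\hbeta)$, the use of Kirszbraun's theorem, centering with respect to one column of the design, and bounding the sparsity of the Lasso through its residual. Whatever we need of these is proved below. Besides the theorems of Rademacher and Kirszbraun, we quote only the classical Gaussian inequalities \eqref{eq:stein}--\eqref{eq:DS}.

\subsection*{Organization}
Section~\ref{sec:main} states the theorem and deduces it from three propositions. These are proved in Sections~\ref{sec:derivatives}, \ref{sec:gaussian} and \ref{sec:lasso}.

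\subsection*{Notation}
We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$, operator and Frobenius norms, $\|\cdot\|_0$ for the number of nonzero entries, and $s_{\min}$ for the smallest singular value. The $j$-th column of a matrix $G$ is $G_j=Ge_j$, and $[n]=\{1,\dots,n\}$. Lipschitz constants of functions of a matrix refer to $\|\cdot\|_F$, and $\nabla F$ is the Jacobian of $F$. The indicator of $\Omega$ is $I\{\Omega\}$. A constant $C(\cdot)$ depends only on its arguments and may change from line to line.

\section{Main result}\label{sec:main}

\subsection{Assumptions}
The assumptions are those of \cite{Bellec}.

\begin{assumption}[Loss and distribution]\label{as:basic}
The loss $\rho$ is convex and has a $1$-Lipschitz derivative $\psi$. The design has iid $N(0,\Sigma)$ rows, $\Sigma$ is invertible, and $p/n\le\gamma$. The noise is independent of $X$, and $(y,X)$ has a Lebesgue density.
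\end{assumption}

\begin{assumption}[Penalty]\label{as:cases}
One of the following holds.
\begin{enumerate}
\item[(i)] For some $\mu>0$, we have $(d-\tilde d)^\top(b-\tilde b)\ge\mu\|\Sigma^{1/2}(b-\tilde b)\|^2$ whenever $d\in\partial g(b)$ and $\tilde d\in\partial g(\tilde b)$.
\item[(ii)] We have $\gamma<1$ and, for some $\mu_\rho>0$, $(s-t)(\psi(s)-\psi(t))\ge\mu_\rho(s-t)^2$ for all $s,t\in\R$.
\item[(iii)] The matrix $\Sigma$ has unit diagonal and condition number at most $\varphi$. The penalty is $g(b)=n^{-1/2}\lambda\|b\|_1$ with $\lambda\ge\sigma\lambda_*$. For some $O\subset[n]$ with $|O|+\|\beta\|_0\le s_*n$, the entries $(\eps_i)_{i\notin O}$ are iid $N(0,\sigma^2)$. Moreover, either
\begin{enumerate}
\item[(a)] $\rho(t)=t^2/2$ and $O=\emptyset$, in which case we put $a_*=0$; or
\item[(b)] $\rho(t)=\int_0^{|t|}\min(s,\lambda_H)\,ds$, where $\lambda/\lambda_H=a_*>0$.
\end{enumerate}
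Here $s_*>0$ is sufficiently small and $\lambda_*$ sufficiently large, in terms of $(\varphi,\gamma,a_*)$ only. Admissible values are given in \eqref{eq:constants}.
\end{enumerate}
\end{assumption}

\subsection{Jacobians and the main result}
Let $\psi$ act on vectors entry by entry. With $X$ held fixed in the derivatives, set
\[
\hpsi=\psi(y-X\hbeta),\qquad V=\frac{\partial\hpsi}{\partial y},\qquad \df=\tr\Big[X\frac{\partial\hbeta}{\partial y}\Big].
\]
The estimate of $R$ and its relative error are
\[
\hat R=\frac{(2\df-p)\|\hpsi\|^2+\|\Sigma^{-1/2}X^\top\hpsi\|^2}{\tr[V]^2},
\qquad
\Rem=\frac{R-\hat R}{\|\hpsi\|^2/n+R}.
\]
The product $\tr[V]^2\Rem$ is understood after cancelling $\tr[V]^2$, and $0/0=0$. The proof shows that the Jacobians exist almost surely wherever they are used.

\begin{theorem}[Bellec \cite{Bellec}]\label{thm:main}
Let Assumption~\ref{as:basic} hold.
\begin{enumerate}
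\item[(i)] Under Assumption~\ref{as:cases}(i), $\E|(\tr[V]/n)^2\Rem|\le C(\mu,\gamma)n^{-1/2}$.
\item[(ii)] Under Assumption~\ref{as:cases}(ii), $\E|\Rem|\le C(\mu_\rho,\gamma)n^{-1/2}$, and $\tr[V]/n\ge\mu_\rho(1-\gamma)$ almost surely.
\item[(iii)] Under Assumption~\ref{as:cases}(iii.a) or (iii.b), there is an event $\Omega$ with $\P(\Omega)\ge1-3e^{-n/64}$ such that $\E[I\{\Omega\}|\Rem|]\le C(\varphi,\gamma,a_*)n^{-1/2}$. On $\Omega$ we have $\tr[V]/n\ge1-d_*$, where $d_*\in(0,1)$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

\subsection{Proof ingredients}
Put $G=X\Sigma^{-1/2}$, which has iid $N(0,1)$ entries, and $f(b)=ng(\beta+\Sigma^{-1/2}b)$. We regard all quantities as functions of $(\eps,G)$. This pair has a density, so Lebesgue null sets can be ignored. The vector $h=\Sigma^{1/2}(\hbeta-\beta)$ attains the minimum in
\begin{equation}\label{eq:value}
\Phi(\eps,G)=\min_{b\in\R^p}\Big\{\sum_{i=1}^n\rho\big(\eps_i-(Gb)_i\big)+f(b)\Big\}.
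\end{equation}
With $r=\eps-Gh$ we have $\hpsi=\psi(r)$, and the KKT condition is $G^\top\hpsi\in\partial f(h)$. Define
\[
z=(\hpsi,\sqrt n\,h)\in\R^{n+p},\qquad J=\partial h/\partial\eps .
\]
Then $V=\partial\hpsi/\partial\eps$, $\df=\tr[GJ]$, and
\begin{equation}\label{eq:T}
\Big(\frac{\tr V}{n}\Big)^2\Rem=-\frac Tn,
\qquad\text{where}\quad
T=\frac{\|G^\top\hpsi\|^2+(2\df-p)\|\hpsi\|^2-\tr[V]^2\|h\|^2}{\|z\|^2}.
\end{equation}
The task is to show that $T$ is of order $\sqrt n$.

Take two points $(\eps,G)$ and $(\tilde\eps,\tilde G)$, with minimizers $h$ and $\tilde h$. Let $\Delta$ denote the increment of a quantity from the first point to the second. Put
\[
w=\Delta\eps-(\Delta G)h,\qquad Q=\Delta\hpsi^\top\Delta r+\Delta h^\top\Delta(G^\top\hpsi).
\]
The first term of $Q$ is at least $\|\Delta\hpsi\|^2$, because $\psi$ is nondecreasing and $1$-Lipschitz. The second is nonnegative, because $\partial f$ is monotone. Substituting
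\begin{equation}\label{eq:increments}
\Delta r=w-\tilde G\Delta h,\qquad \Delta(G^\top\hpsi)=\tilde G^\top\Delta\hpsi+(\Delta G)^\top\hpsi
\end{equation}
into $Q$, the terms in $\tilde G$ cancel. Hence
\begin{equation}\label{eq:Q}
\|\Delta\hpsi\|^2\le Q=\Delta\hpsi^\top w+\Delta h^\top(\Delta G)^\top\hpsi .
\end{equation}
Thus $Q$ always controls $\Delta\hpsi$. The role of Assumption~\ref{as:cases} is to control $\Delta h$ as well.

\begin{definition}
An open set $\Omega\subset\R^n\times\R^{n\times p}$ is \emph{$K$-regular} if the minimum \eqref{eq:value} is attained at each of its points and, for any two points of $\Omega$ and any minimizers at these points,
\begin{equation}\label{eq:regular}
\sqrt n\,\|\Delta h\|\le K\big(\sqrt Q+\|w\|\big).
\end{equation}
We also write $\Omega$ for the event $\{(\eps,G)\in\Omega\}$.
\end{definition}

The first ingredient is deterministic and is proved in Section~\ref{sec:derivatives}.

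\begin{proposition}\label{prop:derivatives}
Let $\Omega$ be $K$-regular and let $L=(K+2)^2$. On $\Omega$ the minimizer is unique and
\begin{equation}\label{eq:lipschitz}
\|\Delta z\|\le L\big(\|\Delta\eps\|+n^{-1/2}\|\Delta G\|_{op}\|z\|\big).
\end{equation}
At almost every point of $\Omega$, the map $z$ is differentiable and
\begin{gather}
\|J\|_{op}\le Ln^{-1/2},\qquad \|V\|_{op}\le1,\qquad \xi^\top V\xi\ge0\quad\text{for all }\xi\in\R^n,\label{eq:VJ}\\
\frac{\partial\hpsi}{\partial G_j}=-h_jV^\top-J^\top e_j\hpsi^\top\quad\text{for all }j\in[p].\label{eq:mixed}
\end{gather}
\end{proposition}

We use three classical facts. Let $Z\sim N(0,I_d)$, and let $F:\R^d\to\R^d$ be locally Lipschitz, with $F(Z)$ and $\nabla F(Z)$ square integrable. The \emph{Gaussian divergence} $\delta F=Z^\top F-\tr[\nabla F]$ has mean zero, and
\begin{align}
\E[(\delta F)^2]&\le\E\|F\|^2+\E\|\nabla F\|_F^2,\label{eq:stein}\\
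\E\|F-\E F\|^2&\le\E\|\nabla F\|_F^2.\label{eq:poincare}
\end{align}
The first bound comes from the formula $\E[(\delta F)^2]=\E\|F\|^2+\E\tr[(\nabla F)^2]$, obtained by two integrations by parts \cite{Stein,BZ}. The second is the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}. Next, if $\Gamma\in\R^{k\times l}$ has iid $N(0,1)$ entries and $t>0$, then by \cite[Theorem II.13]{DS}
\begin{equation}\label{eq:DS}
\P\big(\|\Gamma\|_{op}\ge\sqrt k+\sqrt l+t\big)\le e^{-t^2/2},\qquad
\P\big(s_{\min}(\Gamma)\le\sqrt k-\sqrt l-t\big)\le e^{-t^2/2}.
\end{equation}
In particular, $\E\|G\|_{op}^4\le C(\gamma)n^2$.

The second ingredient, proved in Section~\ref{sec:gaussian}, is the Lipschitz case of a bound that \cite{Bellec} derives from the $\chi^2$ type inequality.

\begin{proposition}\label{prop:gaussian}
Let $p\le\gamma n$ and $L\ge1$. Let $u:\R^{n\times p}\to\R^n$ be $Ln^{-1/2}$-Lipschitz with $\|u\|\le1$. Write $u=u(G)$ and $D_j=\partial u/\partial G_j\in\R^{n\times n}$. Then
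\[
W=\sum_{j=1}^p\Big\{(G_j^\top u)^2-\|u\|^2-2G_j^\top D_ju-\tr[D_j]^2\Big\}
\]
satisfies $\E|W|\le C(\gamma)L\sqrt n+3L^2$.
\end{proposition}

The third ingredient, proved in Section~\ref{sec:lasso}, is needed only for the $\ell_1$ penalty.

\begin{proposition}\label{prop:lasso}
Under Assumptions~\ref{as:basic} and \ref{as:cases}(iii), there is a $C(\varphi,\gamma,a_*)$-regular set $\Omega$ with $\P(\Omega)\ge1-3e^{-n/64}$. Almost everywhere on it, $\tr V\ge(1-d_*)n$, where $d_*=d_*(\gamma)\in(0,1)$.
\end{proposition}

\subsection{Proof of the main result}
The first two propositions give a bound that serves for all cases.

\begin{corollary}\label{cor:T}
If Assumption~\ref{as:basic} holds and $\Omega$ is $K$-regular, then $\E[I\{\Omega\}|T|]\le C(\gamma,K)\sqrt n$.
\end{corollary}

\begin{proof}
Condition on $\eps$ and consider the open set $U=\{G:(\eps,G)\in\Omega\}$. By Fubini's theorem we may assume that \eqref{eq:VJ} and \eqref{eq:mixed} hold almost everywhere on $U$. If $z$ vanishes at a point of $U$, then by \eqref{eq:lipschitz} it vanishes on all of $U$, and $T=0$ there. Otherwise define on $U$
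\[
u=\hpsi/\|z\|,\qquad k=h/\|z\|,\qquad N=\big(\partial\log\|z\|/\partial G_{ij}\big)_{i\in[n],\,j\in[p]}.
\]
Then $\|u\|\le1$ and $\|k\|\le n^{-1/2}$, and \eqref{eq:lipschitz} gives $\|N\|_F\le Ln^{-1/2}$. Since $\|\Delta(z/\|z\|)\|\le2\|\Delta z\|/\|z\|$, it also shows that $u$ is $2Ln^{-1/2}$-Lipschitz on $U$. By Kirszbraun's theorem, $u$ extends to $\R^{n\times p}$ with the same Lipschitz constant. After projection onto the unit ball, the extension satisfies the hypotheses of Proposition~\ref{prop:gaussian} with $2L$ in place of $L$.

It remains to compare $W$ with $T$ on $U$. By \eqref{eq:mixed},
\[
D_j=-k_jV^\top-J^\top e_ju^\top-uN_j^\top .
\]
Therefore
\begin{align*}
\big(\tr[D_j]\big)_{j\in[p]}&=-\tr[V]\,k-(J+N^\top)u,\\
\sum_{j=1}^pG_j^\top D_ju&=-\df\,\|u\|^2-u^\top\big(VGk+GN^\top u\big).
\end{align*}
By \eqref{eq:VJ}, the two vectors on the right of the first line have norms at most $\sqrt n$ and $2Ln^{-1/2}$. The last term of the second line is at most $(1+L)n^{-1/2}\|G\|_{op}$ in absolute value. As $T=\|G^\top u\|^2+(2\df-p)\|u\|^2-\tr[V]^2\|k\|^2$, we obtain almost everywhere on $U$
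\begin{equation}\label{eq:TW}
|T-W|\le4L+4L^2/n+2(1+L)n^{-1/2}\|G\|_{op}.
\end{equation}
The right-hand side has expectation at most $C(\gamma,K)$, and $\E|W|\le C(\gamma,K)\sqrt n$. Both bounds are uniform in $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The objective is strongly convex, so its minimum is attained. The second term of $Q$ is at least $n\mu\|\Delta h\|^2$, so the whole space is $\mu^{-1/2}$-regular. Apply Corollary~\ref{cor:T} and \eqref{eq:T}.

(ii) Now $Q\ge\mu_\rho\|\Delta r\|^2$, and necessarily $\mu_\rho\le1$. For $\tau>0$ let $\Omega_\tau=\{s_{\min}(G)>\tau\sqrt n\}$. On this set the objective is strongly convex, and \eqref{eq:increments} gives
\[
\tau\sqrt n\,\|\Delta h\|\le\|\tilde G\Delta h\|\le\|w\|+(Q/\mu_\rho)^{1/2}.
\]
So $\Omega_\tau$ is $\tau^{-1}\mu_\rho^{-1/2}$-regular. Letting $\tau\downarrow0$, we see that $V$ and $J$ exist almost surely and that $V$ satisfies the bounds in \eqref{eq:VJ}.

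Take $\Delta G=0$ and $\Delta\eps=t\xi$, so that $Q=t\,\xi^\top\Delta\hpsi$ by \eqref{eq:Q}. Dividing $Q\ge\mu_\rho\|\Delta r\|^2$ by $t^2$ and letting $t\to0$ yields
\[
\xi^\top V\xi\ge\mu_\rho\|\xi-GJ\xi\|^2\qquad\text{for all }\xi\in\R^n.
\]
On $\ker G^\top$, which has dimension $n-p$, the right-hand side is at least $\mu_\rho\|\xi\|^2$. Hence $\tr V\ge\mu_\rho(1-\gamma)n$. The same inequality gives $\|GJ\|_{op}\le1+\mu_\rho^{-1/2}$, so that
\[
|T|\le\|G\|_{op}^2+2|\df|+p+n\le\|G\|_{op}^2+C(\mu_\rho)n .
\]
Fix $\tau=(1-\sqrt\gamma)/2$. Then $\P(\Omega_\tau^c)\le e^{-n\tau^2/2}$ by \eqref{eq:DS}, and the Cauchy--Schwarz inequality gives $\E[I\{\Omega_\tau^c\}|T|]\le C(\mu_\rho,\gamma)$. Corollary~\ref{cor:T} applies on $\Omega_\tau$, so $\E|T|\le C(\mu_\rho,\gamma)\sqrt n$. The claim follows from \eqref{eq:T} and the lower bound on $\tr V$.

(iii) Apply Corollary~\ref{cor:T} to the set $\Omega$ of Proposition~\ref{prop:lasso}. After a null set is removed, $\tr V\ge(1-d_*)n$ holds throughout $\Omega$, and there $|\Rem|\le(1-d_*)^{-2}|T|/n$ by \eqref{eq:T}.
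\end{proof}

\section{Derivatives of \texorpdfstring{$M$}{M}-estimators}\label{sec:derivatives}

This section proves Proposition~\ref{prop:derivatives}.

\subsection{Lipschitz properties}
Let $\eta$ be the norm of the vector $(w,\,n^{-1/2}(\Delta G)^\top\hpsi)\in\R^{n+p}$. Then
\[
\eta\le\|\Delta\eps\|+n^{-1/2}\|\Delta G\|_{op}\|z\|,
\]
and $Q\le\eta\|\Delta z\|$ by \eqref{eq:Q}. Using \eqref{eq:Q} and \eqref{eq:regular},
\[
\|\Delta z\|\le\|\Delta\hpsi\|+\sqrt n\,\|\Delta h\|
\le(K+1)\sqrt{\eta\|\Delta z\|}+K\eta
\le\tfrac12\|\Delta z\|+\tfrac12(K+2)^2\eta .
\]
This proves \eqref{eq:lipschitz}. Taking the two points equal gives uniqueness. Keeping the first point fixed shows that $z$ is bounded on bounded subsets of $\Omega$. Hence $z$ is locally Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

For $\Delta G=0$, inequality \eqref{eq:lipschitz} gives the bound on $J$, while \eqref{eq:Q} reads $\|\Delta\hpsi\|^2\le\Delta\hpsi^\top\Delta\eps$. Thus $\|V\xi\|^2\le\xi^\top V\xi$ for all $\xi$, and \eqref{eq:VJ} follows.

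\subsection{The gradient identity}
We use the classical envelope theorem and the reciprocity relations that follow from it, familiar as Maxwell's relations in thermodynamics. Write $\omega=(\eps,G)$ and $\ell(\omega,b)=\sum_i\rho(\eps_i-(Gb)_i)$. Using each of the minimizers $h,\tilde h$ as a competitor at the other point,
\[
\ell(\tilde\omega,\tilde h)-\ell(\omega,\tilde h)\le\Phi(\tilde\omega)-\Phi(\omega)\le\ell(\tilde\omega,h)-\ell(\omega,h).
\]
The function $\ell$ is continuously differentiable, and $\tilde h\to h$ as $\tilde\omega\to\omega$. So both bounds equal $\langle\nabla_\omega\ell(\omega,h),\Delta\omega\rangle+o(\|\Delta\omega\|)$. Hence $\Phi$ is differentiable on $\Omega$, with
\[
\frac{\partial\Phi}{\partial\eps_l}=\hpsi_l,\qquad\frac{\partial\Phi}{\partial G_{ij}}=-\hpsi_ih_j .
\]
These functions are locally Lipschitz, so their derivatives almost everywhere are also their distributional derivatives. Distributional derivatives commute. Therefore, almost everywhere on $\Omega$,
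\[
\frac{\partial\hpsi_l}{\partial G_{ij}}=-\frac{\partial(\hpsi_ih_j)}{\partial\eps_l}=-V_{il}h_j-\hpsi_iJ_{jl}.
\]
This is entry $(l,i)$ of \eqref{eq:mixed}.\qed

\section{An identity for functions of a standard normal matrix}\label{sec:gaussian}

The only terms of $W$ that are not affine in the derivatives of $u$ are the squares $\tr[D_j]^2$. We replace each square by its tangent line at a point that is close to $\tr[D_j]$ and involves no derivative. Up to a small remainder, what results is a divergence.

\begin{proof}[Proof of Proposition~\ref{prop:gaussian}]
Let $\bar u_j$ be the expectation of $u$ over the column $G_j$, the other columns being fixed. It does not depend on $G_j$. Like $u$, it takes values in the unit ball and is $Ln^{-1/2}$-Lipschitz. The Jacobians of these maps have rank at most $n$, so
\begin{equation}\label{eq:frob}
\sum_{j=1}^p\|D_j\|_F^2=\|\nabla u\|_F^2\le L^2,\qquad\|\nabla\bar u_j\|_F^2\le L^2 .
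\end{equation}
Put $v_j=u-\bar u_j$, and let $F:\R^{n\times p}\to\R^{n\times p}$ have the columns
\[
F_j=2(G_j^\top v_j)\,u+(G_j^\top\bar u_j)\,\bar u_j .
\]
Write $\delta_jq=G_j^\top q-\tr[\partial q/\partial G_j]$ for the Gaussian divergence in the $j$-th column, so that $\delta F=\sum_j\delta_jF_j$. We claim that almost everywhere
\begin{equation}\label{eq:identity}
W=\delta F+\sum_{j=1}^p\big\{\|v_j\|^2-(\delta_jv_j)^2\big\}.
\end{equation}
Fix $j$ and abbreviate $\alpha=G_j^\top u$, $\zeta=G_j^\top\bar u_j$ and $t=\tr[D_j]$. Then $\delta_jv_j=\alpha-\zeta-t$, and the product rule gives
\begin{align*}
\delta_jF_j&=\big[2(\alpha-\zeta)(\alpha-t)+\zeta^2\big]-\big[2u^\top v_j+\|\bar u_j\|^2\big]-2G_j^\top D_ju\\
&=\big[\alpha^2-t^2+(\alpha-\zeta-t)^2\big]-\big[\|u\|^2+\|v_j\|^2\big]-2G_j^\top D_ju .
\end{align*}
Summing over $j$ proves \eqref{eq:identity}.

Apply \eqref{eq:poincare} and then \eqref{eq:stein} in the variable $G_j$. This gives $\E\|v_j\|^2\le\E\|D_j\|_F^2$ and $\E[(\delta_jv_j)^2]\le2\E\|D_j\|_F^2$. By \eqref{eq:frob} and \eqref{eq:identity},
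\begin{equation}\label{eq:remainder}
\E|W-\delta F|\le3L^2 .
\end{equation}

To bound $\delta F$, note that $F_j$ is a combination, with coefficients $2,-2,1$, of three maps $(G_j^\top q)q'$ with $q,q'\in\{u,\bar u_j\}$. Each has norm at most $|G_j^\top q|$. By the product rule and \eqref{eq:frob},
\[
\big\|\nabla\big((G_j^\top q)q'\big)\big\|_F\le L|G_j^\top q|+1+Ln^{-1/2}\|G_j\| .
\]
We have $\sum_j(G_j^\top u)^2\le\|G\|_{op}^2$ and $\E\|G_j\|^2=n$, and $\E[(G_j^\top\bar u_j)^2]\le1$ by independence. So \eqref{eq:stein}, in dimension $np$, yields
\[
\E[(\delta F)^2]\le CL^2\big(\E\|G\|_{op}^2+p\big)\le C(\gamma)L^2n .
\]
Together with \eqref{eq:remainder}, this proves the proposition.
\end{proof}

\begin{remark}
Since $\E[\delta F]=0$, the identity also controls the bias. Under Assumption~\ref{as:cases}(i) the set $U$ in the proof of Corollary~\ref{cor:T} is the whole space, so \eqref{eq:TW} and \eqref{eq:remainder} give $|\E[(\tr[V]/n)^2\Rem]|\le C(\mu,\gamma)/n$.
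\end{remark}

\section{Lasso and Huber Lasso}\label{sec:lasso}

This section proves Proposition~\ref{prop:lasso}. The eigenvalues of $\Sigma$ average to $1$, so they lie in $[1/\varphi,\varphi]$.

\subsection{A common form}
The Huber Lasso is well known to be a Lasso with an enlarged design; see for instance \cite{DT}. Indeed, under (iii.b) the function $\psi$ is the projection onto $[-\lambda_H,\lambda_H]$, so $\hat\theta=(r-\hpsi)/a_*$ satisfies $a_*\hpsi\in\lambda\,\partial\|\hat\theta\|_1$. Let $\eps_O$ be $\eps$ with the entries outside $O$ set to zero, let $\eps_{O^c}=\eps-\eps_O$, and put
\[
M=[\,n^{-1/2}X\mid a_*I_n\,],\qquad\hat b=(\sqrt n\,\hbeta,\ \hat\theta),\qquad b^*=(\sqrt n\,\beta,\ \eps_O/a_*).
\]
Under (iii.a), omit the second block here and below. In both cases the objective is coercive, so minimizers exist. Also $\|b^*\|_0\le s_*n$, and every minimizer satisfies
\begin{equation}\label{eq:KKT}
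\hpsi=\eps_{O^c}-M(\hat b-b^*),\qquad M^\top\hpsi\in\lambda\,\partial\|\hat b\|_1 .
\end{equation}
In particular, $\hat b$ is supported in $S=\{j:|M_j^\top\hpsi|=\lambda\}$.

\subsection{The event \texorpdfstring{$\Omega$}{Omega}}
Choose $d_*\in(0,1/50]$ such that $2d_*\log\frac{e(1+\gamma)}{2d_*}\le\frac1{64}$, and let $m=d_*n$. Let $\Omega$ be the open set on which
\[
\|\eps_{O^c}\|<2\sigma\sqrt n,\qquad\|G\|_{op}<(2+\sqrt\gamma)\sqrt n,\qquad
s_{\min}\big(X_{I^c,A}(\Sigma_{A,A})^{-1/2}\big)>\tfrac12\sqrt n ,
\]
the last condition being imposed for all $I\subset[n]$ and all nonempty $A\subset[p]$ with $|I|+|A|\le2m$.

Each of the first two conditions fails with probability at most $e^{-n/2}$, by Chernoff's bound and \eqref{eq:DS}. A matrix in the third condition has iid $N(0,1)$ entries, at least $24n/25$ rows and at most $n/25$ columns. By \eqref{eq:DS} with $t=\sqrt n/4$, it violates the condition with probability at most $e^{-n/32}$. There are at most $(e(n+p)/(2m))^{2m}\le e^{n/64}$ pairs $(I,A)$. Hence $\P(\Omega^c)\le3e^{-n/64}$.

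On $\Omega$ we have $\|M\|_{op}\le B:=\sqrt\varphi(2+\sqrt\gamma)+a_*$. Let $x=(b,\theta)$ have at most $2m$ nonzero entries. Discarding the rows in the support of $\theta$ shows that $\|Mx\|\ge\|\Sigma^{1/2}b\|/2\ge\|b\|/(2\sqrt\varphi)$. Moreover $a_*\|\theta\|\le\|Mx\|+B\|b\|$. So for a constant $\kappa=\kappa(\varphi,\gamma,a_*)$,
\begin{equation}\label{eq:sparse}
\|x\|\le\kappa\|Mx\|\qquad\text{whenever }\|x\|_0\le2m .
\end{equation}
An arbitrary vector $x$ has at most $m$ entries exceeding $\|x\|_1/m$ in absolute value, and its other entries form a vector of norm at most $\|x\|_1/\sqrt m$. Applying \eqref{eq:sparse} to the large entries, as is standard in compressed sensing, we get
\begin{equation}\label{eq:RE}
\|x\|\le\kappa\|Mx\|+(1+\kappa B)\|x\|_1/\sqrt m\qquad\text{for all }x .
\end{equation}

\subsection{Sparsity}
We require of the constants in Assumption~\ref{as:cases}(iii) that
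\begin{equation}\label{eq:constants}
s_*\le\frac{d_*}{8(1+\kappa B)^2},\qquad\lambda_*^2\ge\frac{8B^2}{d_*}.
\end{equation}
Let $x=\hat b-b^*$ and $s=s_*n$, so that $2\sqrt s\,(1+\kappa B)\le\sqrt m$. On $\Omega$, we use in turn \eqref{eq:KKT}, the bound $\|b^*\|_0\le s$ and \eqref{eq:RE}:
\[
\hpsi^\top Mx\ge\lambda\big(\|\hat b\|_1-\|b^*\|_1\big)\ge\lambda\big(\|x\|_1-2\sqrt s\,\|x\|\big)\ge-2\kappa\lambda\sqrt s\,\|Mx\| .
\]
It follows that $\|\eps_{O^c}\|^2=\|\hpsi+Mx\|^2\ge\|\hpsi\|^2-4\kappa^2\lambda^2s$. Consequently
\[
|S|\le\lambda^{-2}\|M^\top\hpsi\|^2\le4B^2\big(\lambda_*^{-2}+\kappa^2s_*\big)n\le m .
\]

\subsection{Regularity and the trace of \texorpdfstring{$V$}{V}}
For two points of $\Omega$ we now have $\|\Delta\hat b\|_0\le2m$. By \eqref{eq:increments},
\begin{equation}\label{eq:Mb}
\tilde M\Delta\hat b=\tilde G\Delta h+\Delta r-\Delta\hpsi=w-\Delta\hpsi .
\end{equation}
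Then \eqref{eq:sparse} and \eqref{eq:Q} give
\[
\sqrt n\,\|\Delta h\|\le\sqrt\varphi\,\|\Delta\hat b\|\le\kappa\sqrt\varphi\,\big(\|w\|+\sqrt Q\big),
\]
so $\Omega$ is $\kappa\sqrt\varphi$-regular. In particular $\hpsi$ is continuous on $\Omega$, by Proposition~\ref{prop:derivatives}.

Finally, fix a point of $\Omega$ at which \eqref{eq:VJ} holds, and let $\xi$ be orthogonal to the columns $(M_j)_{j\in S}$. Take $\Delta G=0$ and $\Delta\eps=t\xi$. For small $t$, continuity preserves the strict inequalities $|M_j^\top\hpsi|<\lambda$ for $j\notin S$, so $\Delta\hat b$ is supported in $S$. Multiplying \eqref{eq:Mb} by $\xi^\top$ gives $\xi^\top\Delta\hpsi=t\|\xi\|^2$. Thus $\xi^\top V\xi=\|\xi\|^2$ on a subspace of dimension at least $n-m$. This quadratic form is nonnegative on all of $\R^n$, so $\tr V\ge n-m=(1-d_*)n$.\qed

\end{document}
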